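# Sharp guarantees for combining policy gradient and Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PGQL mixes an entropy-regularized policy gradient update with a Q-learning update of weight $\eta$. Its original analysis shows that, in the tabular case, the Bellman residual at a fixed point vanishes with the regularization parameter $\alpha$. We determine the exact worst case of this residual, and of the loss in value, for every discount factor $\gamma$, weight $\eta$ and number of actions $n$. We extend the guarantee to arbitrary replay distributions, which can cost an extra factor of the horizon, and to noisy asynchronous iterates. We then determine how much Q-learning is needed for the fixed point to be unique in every environment. For long horizons and many actions the threshold is $1-\eta\sim\sqrt8\,(1-\gamma)^{5/2}/\log n$. Below it the iterates converge almost surely at every temperature. Above it there can be several fixed points.

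## 1 Introduction

Policy gradient methods learn from the behavior of the current policy, whereas Q-learning can reuse old experience. O'Donoghue et al. (2017) joined the two in PGQL, which reads a table of Q-values off a softmax policy and applies both updates to it. Their theoretical justification is that the Q-values of the policy at a tabular fixed point nearly satisfy the Bellman optimality equation. They bound the residual by $n\alpha/e$ when $\eta=0$. For general $\eta$, the inequalities in their appendix combine to give
$$\|\mathcal T^\star Q^\pi-Q^\pi\|\le \frac{3+\eta+\eta\gamma}{1-\eta\gamma}\cdot\frac{n\alpha}{e}.$$
This analysis averages both updates over the same distribution, so it does not cover a replay buffer. It also leaves open whether the fixed point is unique and whether it is ever reached.

We strengthen the result in each of these respects. Let $\kappa\sim\log n$ be the solution of $\kappa e^\kappa=(n-1)/e$.

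- **Fixed points (Theorem 1).** We find the exact worst-case residual. The exact worst-case loss in value is $\alpha\kappa/(1-\gamma)$ for every $\eta$, without the factor $1/(1-\eta\gamma)$ that an argument through the residual incurs. With unrestricted replay it grows to $(1+o(1))\,\alpha\kappa/(1-\gamma)^2$ as $\gamma\to1$.
- **Iterates (Theorem 2).** The asynchronous action-value form of the update has an $O(\alpha)$ guarantee, under all standard step sizes, exactly when $1-\eta\le(1-\gamma)^2/\gamma^2$.
- **Uniqueness and convergence (Theorem 3).** As $\gamma\to1$, the threshold for both is $1-\eta=\sqrt8\,(1-\gamma)^{5/2}/\kappa$, to within a factor $(n+1)/(n-1)+o(1)$.

### 1.1 Prior work

Much of the later theory puts the entropy into the critic as well as the actor, which yields a contraction and a different fixed point (Geist et al., 2019; Müller & Cayci, 2024). PGQL has an unregularized critic, and for $\eta=0$ its fixed points are those of the Boltzmann softmax operator.

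Song et al. (2019) bounded the error of that operator, and Pan et al. (2019) obtained the bound $\alpha\log n/(1-\gamma)$. Milec et al. (2021) bounded the gap between maximum and softmax by a Lambert function expression that is exact for two actions. The maximization that produces $\kappa$ is classical in logit pricing (Li & Huh, 2011), so the new content of Theorem 1 is the case of positive weights. In the average-reward setting, Lu et al. (2026) prove an exponentially small error that depends on the action gap of the environment. Our bounds are uniform over environments.

Asadi & Littman (2017) showed that the Boltzmann operator can have two fixed points. Known sufficient conditions for uniqueness ask for a slowly varying policy, and hence a high temperature (Perkins & Precup, 2002), or restrict the transitions (Lu et al., 2026). Theorem 3 needs neither. Its proof bounds the variation of a value function along a trajectory. The order $(1-\gamma)^{-3/2}$ of that variation is known from Azar et al. (2013). We obtain the leading constant, in the spirit of the work of Mertens & Zamir (1977) on bounded martingales.

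For Monte Carlo control with asymptotically greedy policies, Delattre & Fournier (2025) prove convergence under general step sizes when $\gamma<1/2$. They give a counterexample when $\gamma>1/2$, building on Bertsekas & Tsitsiklis (1996, Example 5.12). Theorem 2 treats every $\eta$, at positive temperature, and borrows their idea of controlling overestimation first.

## 2 Reinforcement learning

We work with a finite Markov decision process (MDP) with $n\ge2$ actions, mean rewards $r$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and all norms are sup-norms. For a function $f$ of the state, $Pf(s,a)$ is its expectation at the next state. For a table $Q$ we put $\pi Q(s)=\sum_a\pi(s,a)Q(s,a)$, and $P_\pi=\pi P$.

**Action-values.** The value, action-value and advantage functions of $\pi$ are $V^\pi$, $Q^\pi=r+\gamma PV^\pi$ and $A^\pi=Q^\pi-V^\pi$. Stars denote optimal quantities. We use two standard forms of the performance difference identity:
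$$V^\star-V^\pi=(I-\gamma P_\pi)^{-1}(V^\star-\pi Q^\star)=(I-\gamma P_{\pi^\star})^{-1}\pi^\star A^\pi. \tag{1}$$

**Bellman equation.** The operator $\mathcal T^\star Q=r+\gamma P\max_aQ$ is a monotone $\gamma$-contraction with fixed point $Q^\star$. The Bellman residual of a policy satisfies
$$0\le \mathcal T^\star Q^\pi-Q^\pi=\gamma P\max_aA^\pi\le\gamma\|V^\star-V^\pi\|. \tag{2}$$

## 3 Softmax policies

This section collects two estimates for the policy $\pi_Q(s,a)\propto\exp(Q(s,a)/\alpha)$, where $\alpha>0$. The first measures what the policy loses when $Q$ is inaccurate. The second measures how fast its value changes with $Q$.

### 3.1 Gap to the maximum

For $c\ge0$ let $w(c)$ be the positive solution of
$$we^w=(n-1)e^{c-1},$$
so that $\kappa=w(0)$. The function $w$ is continuous and increasing. The defining equation gives $w(c)\le\kappa+c$ and $1/4<\kappa\le\log n$, and also $w(c)\sim c$ as $c\to\infty$.

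**Lemma 1.** *Let $p$ be the softmax of $x\in\mathbb R^n$, and suppose the entries of $q-x$ lie in an interval of length $c$. Then $\max q-p\cdot q\le w(c)$. Equality holds if $q_1-q_b=w(c)+1$ and $x_1-x_b=w(c)+1-c$ for all $b\ne1$.*

*Proof.* Let $q_1$ be the largest entry, and put $\Delta_b=q_1-q_b$ and $w=w(c)$. Then $p_b/p_1\le e^{c-\Delta_b}$. Since $te^{-t}\le e^{-1}$,
$$\frac1{p_1}\sum_bp_b(\Delta_b-w)\le-w+\sum_{b\ne1}e^{c-\Delta_b}(\Delta_b-w)^+\le-w+(n-1)e^{c-w-1}=0 .$$
In the stated case both inequalities are equalities. ∎

### 3.2 Sensitivity of the value

**Lemma 2.** *Let $0\le\ell\le1$, let $L=(I-\gamma P_\pi)^{-1}\ell$, and let $\sigma(s)=\mathbf E|L(s')-P_\pi L(s)|$ with $s'\sim P_\pi(s,\cdot)$. Then*
$$(I-\gamma P_\pi)^{-1}\gamma\sigma\le H\big(1+\sqrt{H/8}\big).$$

*Proof.* For $y\in[0,1]$ write $m(y)=\min(y,1-y)$ and define
$$\phi(y)=m(y)\big(1-\log(2m(y))\big)/\sqrt2 ,$$
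with $\phi(0)=\phi(1)=0$. This is an increasing function of $m(y)$ with maximum $1/\sqrt8$. On $(0,1)$ it satisfies $\phi''(y)=-1/(\sqrt2\,m(y))$.

Put $y=L/H$ and fix a state $s$. Set $\bar y=P_\pi y(s)$, $m=m(\bar y)$ and $\nu=\sigma(s)/H$. If $m=0$ then $\nu=0$ and $P_\pi\phi(y)(s)=0$, so (3) below is immediate. Assume therefore that $m>0$. With $\xi=y(s')-\bar y$, Taylor's theorem gives
$$\phi(y(s'))\le\phi(\bar y)+\phi'(\bar y)\xi-\frac{\xi^2}{\sqrt8\,(m+|\xi|)}.$$
The map $t\mapsto t^2/(m+t)$ is convex, so
$$P_\pi\phi(y)(s)\le\phi(m)-D,\qquad D=\frac{\nu^2}{\sqrt8\,(m+\nu)}.$$
Next, $y(s)=(1-\gamma)\ell(s)+\gamma\bar y$ implies $m(y(s))\ge\gamma m$. Hence
$$\phi(y(s))\ge\phi(\gamma m)=\gamma\phi(m)+\frac{\gamma m\log(1/\gamma)}{\sqrt2}\ge\gamma\phi(m)+\frac{\gamma m}{\sqrt2H}.$$
Thus $(I-\gamma P_\pi)\phi(y)(s)\ge\gamma\big(D+m/(\sqrt2H)\big)$. This is at least $\gamma D$, and by the AM–GM inequality it is at least $\gamma(\sqrt8\,mD/H)^{1/2}$. Solving the definition of $D$ for $\nu$ gives $\nu\le\sqrt8D+(\sqrt8\,mD)^{1/2}$. Therefore
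$$\gamma\sigma/H\le(\sqrt8+\sqrt H)\,(I-\gamma P_\pi)\phi(y). \tag{3}$$
Apply the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ and use $\phi\le1/\sqrt8$. ∎

Let $R_c$ be the convex set of tables $Q$ such that, at each state, the entries of $Q^\star-Q$ lie in an interval of length $\alpha c$.

**Lemma 3.** *On $R_c$ we have $\|V^\star-V^{\pi_Q}\|\le\alpha Hw(c)$, and the map $Q\mapsto V^{\pi_Q}$ has Lipschitz constant at most $Hw(c)\big(3+\sqrt{H/8}\big)$.*

*Proof.* Let $\pi=\pi_Q$, $\ell=V^\star-\pi Q^\star$ and $L=V^\star-V^\pi$. Lemma 1 gives $0\le\ell\le\alpha w(c)$, and the first claim follows from (1).

Differentiating $V^\pi=\pi(r+\gamma PV^\pi)$ with respect to $Q$, in a direction $h$ with $\|h\|\le1$, gives
$$\dot V^\pi=\alpha^{-1}(I-\gamma P_\pi)^{-1}\operatorname{Cov}_\pi(h,Q^\pi),$$
where the covariance is over the action. Now $Q^\pi=Q^\star-\gamma PL$, and
$$|\operatorname{Cov}_\pi(h,Q^\star)|\le\pi|Q^\star-\pi Q^\star|\le2\ell,\qquad|\operatorname{Cov}_\pi(h,PL)|\le\mathbf E|L(s')-P_\pi L|.$$
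The first term contributes at most $2Hw(c)$ to $\|\dot V^\pi\|$. By Lemma 2 applied to $\ell/(\alpha w(c))$, the second contributes at most $Hw(c)(1+\sqrt{H/8})$. ∎

## 4 PGQL

We now state the three theorems and prove their positive parts. The environments that show them to be sharp are in §5 and the appendix.

### 4.1 Fixed points with replay

Tabular PGQL stores the logits of a policy $\pi$ and a value table $V$, and forms the estimate $Q=\alpha(\log\pi-\pi\log\pi)+V$. Every table $Q$ arises in this way, with $\pi=\pi_Q$. Suppose the policy gradient term is averaged over $d^\pi(s)\pi(s,a)$, where $d^\pi$ is the distribution of visited states, and the Q-learning term over a replay distribution $\mu$. The combined error is, entrywise,
$$E(s,a)=(1-\eta)\,d^\pi(s)\pi(s,a)\,(Q^\pi-Q)(s,a)+\eta\,\mu(s,a)\,(\mathcal T^\star Q-Q)(s,a).$$
The update of $V(s)$ is proportional to $\sum_aE(s,a)$. The update of the logit at $(s,b)$ is proportional to $E(s,b)-\pi(s,b)\sum_aE(s,a)$. Both vanish exactly when $E=0$. Provided every pair has positive total weight, this reads
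$$Q=(1-\omega)Q^{\pi_Q}+\omega\,\mathcal T^\star Q, \tag{4}$$
where
$$\omega(s,a)=\frac{\eta\mu(s,a)}{\eta\mu(s,a)+(1-\eta)d^\pi(s)\pi(s,a)} .$$
The case studied by O'Donoghue et al. is $\omega\equiv\eta$. We allow any table of weights in $[0,1]$. For each such table a solution exists by Brouwer's theorem, because the right side of (4) preserves the ball of radius $H\|r\|$.

Given any $Q$, put $\pi=\pi_Q$, $M=\max_aQ$ and $g=M-\pi Q$. Let $u=u_Q$ be the unique solution of
$$u=g+\gamma\,\pi(\omega Pu). \tag{5}$$

**Lemma 4.** *A table $Q$ solves (4) if and only if*
$$Q=r+\gamma PM-\gamma(1-\omega)Pu. \tag{6}$$
*In that case $u=M-V^\pi$ and $Q-Q^\pi=\gamma\omega Pu$.*

*Proof.* Equation (4) says that $Q-Q^\pi=\gamma\omega P(M-V^\pi)$. Averaging under $\pi$ shows that $M-V^\pi$ solves (5), and (6) follows.

Conversely, (6) says that $r+\gamma P(M-u)=Q-\gamma\omega Pu$. By (5), the right side averages to $M-u$ under $\pi$. So $M-u=V^\pi$, the left side is $Q^\pi$, and (4) holds. ∎

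### 4.2 Bellman residual

**Theorem 1.** *Let $Q$ solve (4) with $\eta_-\le\omega\le\eta_+$. Put $\pi=\pi_Q$ and $c=\gamma\eta_+\kappa/(1-\gamma\eta_+)$. Then*
$$0\le Q-Q^\pi\le\alpha c,\qquad 0\le\mathcal T^\star Q^\pi-Q^\pi\le\gamma\alpha\,w(c), \tag{7}$$
$$V^\star-V^\pi\le\frac{\alpha}{1-\gamma}\min\Big\{w(c),\ \kappa\,\frac{1-\gamma\eta_-}{1-\gamma\eta_+}\Big\}. \tag{8}$$
*For all parameter values the upper bounds in (7) are attained. The bound (8) is attained if $\eta_-=\eta_+$ or $\eta_-=0$. In every case it is attained to within the factor $\kappa/(1+\kappa)$.*

*Proof of the bounds.* Lemma 1 gives $0\le g\le\alpha\kappa$, so (5) gives
$$0\le u\le\bar u:=\frac{\alpha\kappa}{1-\gamma\eta_+}=\alpha(\kappa+c).$$
The first part of (7) now follows from Lemma 4. It lets us apply Lemma 1 again, with $x=Q(s,\cdot)/\alpha$ and $q=Q^\pi(s,\cdot)/\alpha$, which yields $A^\pi\le\alpha w(c)$. By (2) and (1), this proves the residual bound and the first bound in (8).

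For the second bound, subtract (6) from the Bellman equation:
$$Q^\star-Q=\gamma P(V^\star-M)+\gamma(1-\omega)Pu .$$
Since $V^\star-M\le\max_a(Q^\star-Q)$, we get $V^\star-M\le H\gamma(1-\eta_-)\bar u$. Adding $M-V^\pi\le\bar u$ gives $V^\star-V^\pi\le H(1-\gamma\eta_-)\bar u$. ∎

For constant weights, (8) equals $\alpha\kappa H$. For weights ranging over $[0,1]$ it equals $\alpha Hw(\gamma\kappa H)$, which is asymptotic to $\alpha\kappa H^2$. The extra factor of the horizon is thus caused by the mismatch between the replay distribution and the current policy.

### 4.3 Online updates

In the rest of this section the weight is a constant $\eta$. Put
$$\beta=\eta\gamma,\qquad\lambda=\frac{\gamma(1-\eta)}{(1-\gamma)(1-\beta)},\qquad G(Q)=(1-\eta)Q^{\pi_Q}+\eta\mathcal T^\star Q .$$
We study the action-value form of PGQL, which applies the combined error directly to the table $Q$ and has the same fixed points:
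$$Q_{t+1}=Q_t+\zeta_t\big(G(Q_t)-Q_t+\xi_t\big). \tag{9}$$
We make the usual assumptions of asynchronous Q-learning. For each pair, the step sizes $\zeta_t(s,a)\in[0,1]$ are determined by the past, and satisfy $\sum_t\zeta_t=\infty$ and $\sum_t\zeta_t^2\le C$ for a constant $C$. Given the past, the noise $\xi_t(s,a)$ has mean zero and variance at most $C(1+\|Q_t\|^2)$. For example, one may mix a Monte Carlo return with a sampled Q-learning target. Write $\pi_t=\pi_{Q_t}$.

For $\lambda\le1$ let $\kappa_\lambda$ be the positive solution of $ke^{(1-\lambda)k}=(n-1)/e$. Then $\kappa\le\kappa_\lambda\le(n-1)/e$, and $\kappa_\lambda\le\kappa/(1-\lambda)$ if $\lambda<1$.

**Theorem 2.** *(a) Suppose $\lambda\le1$, or equivalently $1-\eta\le(1-\gamma)^2/\gamma^2$. Then almost surely*
$$\limsup_t\|V^\star-V^{\pi_t}\|\le\alpha\kappa_\lambda H,\qquad\limsup_t\|\mathcal T^\star Q^{\pi_t}-Q^{\pi_t}\|\le\gamma\alpha\kappa_\lambda H .$$

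*(b) Suppose $\lambda>1$. There are an MDP, an initial table and deterministic step sizes, all of order $1/t$, such that for every sufficiently small $\alpha$ the noise-free iterates satisfy $\|\mathcal T^\star Q^{\pi_t}-Q^{\pi_t}\|\ge\gamma/2$ for all $t$.*

*Proof of (a).* We use two results of Tsitsiklis (1994, Theorem 1 and Lemma 1), which hold under the assumptions above.

- If $\|G(Q)\|\le\beta\|Q\|+\text{const}$ with $\beta<1$, as is the case here, the iterates are almost surely bounded.
- If the iterates are almost surely bounded, the averaged noise $N_{t+1}=(1-\zeta_t)N_t+\zeta_t\xi_t$ tends to zero almost surely.

Now $Q_t-N_t$ is a running average of the tables $G(Q_t)$. So, entry by entry,
$$\liminf G(Q_t)\le\liminf Q_t\le\limsup Q_t\le\limsup G(Q_t). \tag{10}$$
Since $Q^\pi\le Q^\star$, we have $G(Q)-Q^\star\le\beta\|(Q-Q^\star)^+\|$. With (10) this gives $(Q_t-Q^\star)^+\to0$.

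Define $x$ by $\alpha x=\limsup\|Q^\star-Q_t\|$. For every $c>x$, the iterates eventually lie in $R_c$. Lemma 3 then gives $\limsup\|V^\star-V^{\pi_t}\|\le\alpha Hw(x)$. Using (10) again,
$$x\le(1-\eta)\gamma Hw(x)+\beta x,\qquad\text{that is,}\qquad x\le\lambda w(x).$$
Substituting this into the definition of $w(x)$ gives $w(x)e^{(1-\lambda)w(x)}\le(n-1)/e$, so $w(x)\le\kappa_\lambda$. The residual bound follows from (2). ∎

### 4.4 Uniqueness and convergence

Theorem 2 confines the policy to a neighborhood of optimality. Guaranteeing a single limit takes more Q-learning.

**Theorem 3.** *(a) Suppose that*
$$\lambda\kappa\big(7+\sqrt{H/8}\big)\le1 .$$
*Then for every MDP with $n$ actions and every $\alpha>0$, PGQL has exactly one fixed point, and the iterates (9) converge to it almost surely.*

*(b) For every $\varepsilon\in(0,1]$ there is $\gamma_0<1$, independent of $n$, with the following property. If $\gamma\ge\gamma_0$ and*
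$$\lambda\kappa\sqrt{H/8}\ge(1+\varepsilon)\frac{n+1}{n-1},$$
*then for every $\alpha>0$ some MDP with $n$ actions has at least two fixed points.*

The definition of $\lambda$ can be rewritten as
$$1-\beta=\frac{1-\gamma}{1-\lambda/H},\qquad 1-\eta=\frac{\lambda(1-\gamma)^2}{\gamma(1-\lambda/H)} . \tag{11}$$
So the critical value $\lambda\kappa=\sqrt{8/H}$ corresponds to $1-\eta\sim\sqrt8\,(1-\gamma)^{5/2}/\kappa$.

*Proof of (a).* Since $4\kappa>1$, the hypothesis gives $\lambda<1$ and $\lambda\kappa(3+\sqrt{H/8})<1-\lambda$. We can therefore choose $c$ with $w(c)>\kappa_\lambda$ and
$$\vartheta:=\lambda w(c)\big(3+\sqrt{H/8}\big)<1 .$$
By Lemma 3, the Lipschitz constant of $G$ on $R_c$ is at most
$$\beta+(1-\eta)\gamma Hw(c)\big(3+\sqrt{H/8}\big)=\beta+(1-\beta)\vartheta<1 .$$
The proof of Theorem 2 shows that the iterates eventually lie in $R_c$. A fixed point is a constant noise-free run of (9), so it too lies in $R_c$. There is therefore only one, say $\hat Q$. Finally, (10) gives
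$$\limsup\|Q_t-\hat Q\|\le\big(\beta+(1-\beta)\vartheta\big)\limsup\|Q_t-\hat Q\|,$$
and hence $Q_t\to\hat Q$. ∎

## 5 Examples

Here we prove the sharpness claims of Theorem 1, and Theorem 3(b). Rescaling the rewards lets us take $\alpha=1$. Equation (5) does not involve $r$, so (6) shows that any table $Q$ is a fixed point for a suitable choice of rewards.

We say that a state has *margin* $y$ if $Q(s,1)-Q(s,b)=y$ for all $b\ne1$. Two absorbing states recur below. State $Z$ has margin $0$, so $u(Z)=0$. State $B$ has margin $\kappa+1$ and weight $\eta_+$, so $g(B)=\kappa$ and $u(B)=\bar u$.

### 5.1 Worst-case fixed points

At $B$ we have $Q-Q^\pi=c$, and the policy loses $\kappa$ in reward at each step. This attains the first bound in (7). It also attains (8) when $\eta_-=\eta_+$.

Add a state $S$ whose actions $b\ne1$ lead to $B$ with weight $\eta_+$. We complete it in three ways.

1. Let action 1 lead to $Z$, and give $S$ margin $w(c)+1-c$. Then $Q-Q^\pi$ is $0$ on action 1 and $c$ on the others. The equality case of Lemma 1 gives $A^\pi(S,1)=w(c)$. A further state leading to $S$ has residual $\gamma w(c)$.

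2. If $\eta_-=0$, keep this margin but let action 1 return to $S$ with weight $0$. Again $A^\pi(S,1)=w(c)$. Playing action 1 forever gains $HA^\pi(S,1)$ over $\pi$, so (8) is attained.

3. In general, let action 1 return to $S$ with weight $\eta_-$, and give $S$ margin $\kappa+1$. The other actions have total probability $\kappa/(1+\kappa)$, so (5) gives $u(S)\ge\kappa+c\kappa/(1+\kappa)\ge\bar u\kappa/(1+\kappa)$. By Lemma 4, $A^\pi(S,1)=(1-\gamma\eta_-)u(S)$. The loss at $S$ is therefore at least $\kappa/(1+\kappa)$ times the right side of (8).

This completes the proof of Theorem 1. ∎

Such weights do arise from replay. When $d^\pi>0$, any nonzero table $\omega$ with entries in $[0,1)$ is produced by $\mu(s,a)\propto d^\pi(s)\pi(s,a)\,\omega/(1-\omega)$ and a suitable $\eta$.

### 5.2 Two states

From now on $\omega\equiv\eta$. We first prove Theorem 3(b) when $\lambda\kappa\ge12$.

Use the states $S$ and $B$, with action 1 at $S$ returning to $S$. Set $Q(S,1)=x\ge0$ and $Q(S,b)=0$ for $b\neq1$. With $K=(n-1)/(1-\beta)$, equation (5) gives
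$$u(S)=\frac{K(x+c)}{e^x+K}.$$
The only reward in (6) that depends on $x$ is
$$r(S,1)=(1-\gamma)x+\gamma(1-\eta)u(S).$$
At $x=2+\log K$,
$$-\frac{du(S)}{dx}=\frac{e^2(2+\log K+c)}{(1+e^2)^2}-\frac1{1+e^2}\ge0.09\,(1+\log K+c)\ge0.09\,(\kappa+c)=\frac{0.09\,\kappa}{1-\beta}.$$
So the derivative of $r(S,1)$ there is at most $(1-\gamma)(1-0.09\lambda\kappa)<0$. Since $r(S,1)\to\infty$ as $x\to\infty$, two values of $x$ give the same rewards. The resulting MDP has two fixed points.

### 5.3 Random walk

It remains to treat $\lambda\kappa<12$. Put
$$\tau=\frac{n-1}{n+1},\qquad\Gamma=\frac{(1+\varepsilon)\sqrt8}{\tau},\qquad p=\frac{\Gamma}{\lambda\kappa\sqrt H},\qquad k=\lceil H^{1/4}\rceil .$$
The hypothesis says that $p\le1$. All asymptotic notation refers to $H\to\infty$, uniformly in $n$, $\eta$ and the vector $v$ introduced below. Since $\lambda<48$, (11) gives $(1-\beta)H\to1$. Also $(1-\eta)\bar u=\lambda\kappa/(\gamma H)=O(1/H)$.

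The construction makes the policy perform a random walk that accumulates $g$ only on the positive half-line. A change of order $H^{-1/2}$ in the Q-values tilts the walk, and so changes $u$ by a constant fraction of $\bar u$. Greedy backups then accumulate that change over a further $H$ steps and return it to the Q-values.

**The environment.** State $Z$ has zero rewards. There are two states $S_j$, for $j=\pm1$. There are also walk states $(j,x,d,i)$, with integer position $|x|\le\lceil H^2\rceil$, label $d=\pm1$ and counter $1\le i\le k$.

At $S_j$, action 1 returns to $S_j$ with reward $(1-\eta)\bar u/2$. The other actions lead to $(j,0,1,1)$ with reward $-10$.

At a walk state, action 1 has reward $0$. The others have reward $-(\kappa+1)$ if $x>0$, and $-H^{-1/4}$ if $x\le0$. Choose a set of *keeping* actions that contains action 1 and whose mass $(1+\rho)/2$, under the softmax of these rewards, satisfies
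$$|\rho|\le 2/(n+1)=1-\tau .$$
To see that this is possible, note that $\kappa\ge(n-1)/(n+3)$, because $e^{(2n+2)/(n+3)}\le n+3$. Action 1 alone has mass at most $1/(1+\kappa)$, and so gives $\rho\le2/(n+1)$. Each further action raises $\rho$ by at most $2/n$, so a negative $\rho$ can be brought within $1/n$ of zero.

A keeping action sets $d'=d$ and increments the counter. Any other action sets $d'=-d$ and resets the counter to 1. The position then takes a random step $\pm1$, truncated at the ends, whose mean is
$$-j\tau\,\frac{d'-\rho d}{1-\rho^2}\in[-1,1]. \tag{12}$$
There is one exception. A keeping action at $i=k$ exits the walk, to $S_d$ with probability $p$ and to $Z$ otherwise.

**A map on the vectors $u$.** Let $v$ be a function of the state with $0\le v\le\bar u$ and $v(Z)=0$. Let $U$ be the unique solution of
$$U=\max_a(r+\gamma PU)-(1-\eta)v .$$
Put $Q_v=r+\gamma PU$ and $\Psi(v)=u_{Q_v}$. The map $\Psi$ is continuous and preserves its domain. If $\Psi(v)=v$, then $Q_v$ satisfies (6), and distinct such $v$ give distinct tables. It suffices to find two fixed points of $\Psi$. We track the scalar
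$$z(v)=\Gamma\,\frac{v(S_{-1})-v(S_{1})}{2\bar u}\in[-\Gamma/2,\Gamma/2].$$

**The values.** Always playing action 1 exits the walk within $k$ steps, without changing the label. Under the rewards $r-(1-\eta)v$, this policy has values
$$U(S_j)=\frac{\lambda\kappa}{\gamma}\Big(\frac12-\frac{v(S_j)}{\bar u}\Big),\qquad U(j,x,d,i)=pU(S_d)+O(k/H).$$
In particular $|U(S_j)|\le6/\gamma$, and $U=O(H^{-1/2})$ on the walk. For large $H$, the reward penalties therefore make action 1 greedy at every state. So these values are indeed the solution $U$.

Consequently, at a walk state, an action that produces the label $d'$ has
$$Q_v=r+d'z(v)H^{-1/2}+o(H^{-1/2}),$$
up to a constant common to all actions.

**The walk.** Write $z=z(v)$. Under $\pi_{Q_v}$, the last display gives
$$\mathbf E\,d'=\rho d+(1-\rho^2)zH^{-1/2}+o(H^{-1/2}),\qquad g/\kappa=\mathbf 1\{x>0\}+o(1).$$
By (12), the steps have conditional mean $-j\tau zH^{-1/2}+o(H^{-1/2})$, as long as the counter is below $k$ and the position is not at an end.

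Start at $S_j$. The policy leaves $S_j$ after $O(1)$ steps in expectation. It then chooses a keeping action with probability at most $5/6+o(1)$ at each step. So the probability that the counter reaches $k$ within $H^2$ steps is $o(1)$, and the ends cannot be reached sooner.

For fixed $t>0$, couple the first $\lfloor tH\rfloor$ steps with independent steps of mean exactly $-j\tau zH^{-1/2}$. The two positions differ by $o(\sqrt H)$ in probability. By the central limit theorem, the position is then positive with probability $\Phi(-j\tau z\sqrt t)+o(1)$, where $\Phi$ is the standard normal distribution function.

By (5), $\Psi(v)$ is the expected $\beta$-discounted sum of $g$. Since $(1-\beta)H\to1$,
$$\frac{\Psi(v)(S_j)}{\bar u}=\int_0^\infty e^{-t}\,\Phi(-j\tau z\sqrt t)\,dt+o(1)=\frac12-\frac{j\tau z}{2\sqrt{2+\tau^2z^2}}+o(1).$$
Hence
$$z(\Psi(v))=\frac{(1+\varepsilon)\,z}{\sqrt{1+\tau^2z^2/2}}+o(1).$$

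The leading term is odd and increasing in $z$. At $z=\sqrt\varepsilon$ it is at least $\sqrt\varepsilon\,(1+\varepsilon)/\sqrt{1+\varepsilon/2}$, which exceeds $\sqrt\varepsilon$. For large $H$, the map $\Psi$ therefore preserves each of the sets $\{z\ge\sqrt\varepsilon\}$ and $\{z\le-\sqrt\varepsilon\}$. These sets are disjoint, compact and convex, and they are nonempty because $\Gamma/2>1$. Brouwer's theorem gives a fixed point in each. This proves Theorem 3(b). ∎

## 6 Conclusions

When the two updates share a distribution, adding Q-learning to regularized policy gradient leaves the worst-case loss at a fixed point exactly unchanged. Enough of it gives an $O(\alpha)$ guarantee for asynchronous iterates, and more still gives a unique, globally attracting fixed point. A mismatched replay distribution preserves the $O(\alpha)$ guarantee at fixed points, but can cost a factor of the horizon.

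All of our results are tabular. The statements about iterates concern the action-value recursion (9) with a constant weight, and do not cover Euclidean gradient steps on the logits. For fixed $n$, a factor $(n+1)/(n-1)$ remains between the two parts of Theorem 3.

## Appendix A: A persistent Bellman residual

We prove Theorem 2(b) by making a wrong decision travel around a ring. Since $\lambda>1$, we have $\Lambda:=(1-\eta)\gamma H+\beta>1$. Put
$$\delta=\min\{1/2,(\Lambda-1)/5\},\qquad\iota=(1-\beta)\delta/3 .$$
Choose $N\ge3$ with $\gamma^{N-2}H\le\iota/2$, and $m\ge1$ with $He^{-m}\le\iota$.

**The environment.** The states are the integers modulo $N$. Action 1 moves from $s$ to $s+1$ with reward $0$. The other actions stay at $s$ with reward $-1$, and we initialize and update them identically. Write $X(s)=-Q(s,1)$ and $Y(s)=-Q(s,2)$. In (9), the target of $X(s)$ is $f(s+1)$ and the target of $Y(s)$ is $1+f(s)$, where
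$$f=-(1-\eta)\gamma V^\pi+\beta\min(X,Y).$$
The ranges $0\le X\le H$ and $1\le Y\le H$ are preserved, because they imply $0\le f\le\gamma H$.

Call a state *good* if $X\le\delta$. Call it *bad* if $X\ge1+2\delta$ and $Y\le1+\delta$. As $\alpha\to0$, the policy advances at good states and stays at bad states with probability tending uniformly to one. So for all sufficiently small $\alpha$ the following hold.

- At a bad state $s$ we have $V^\pi(s)=-H+o(1)$, and hence $f(s)\ge1+4\delta$. Also $A^\pi(s,1)\ge-\gamma H+H-o(1)\ge1/2$, so the residual at $(s,2)$ is at least $\gamma/2$.
- If $s,s+1,\dots,s+N-3$ are good, then $-V^\pi(s)\le\gamma^{N-2}H+o(1)\le\iota$. Hence $f(s)\le\beta\delta+\iota=\delta-2\iota$.

**The step sizes.** Divide time into phases, over each of which $\sum 1/(t+1)$ lies in $[m,m+1]$. In each phase one of the variables $X(s)$, $Y(s)$ is active and has step size $1/(t+1)$. All the others have step size $\varrho/(t+1)$, where $\varrho=\iota/(3N(m+1)H)$.

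The active variable ends its phase within $\iota$ of the interval spanned by its targets. An inactive variable moves by at most $\iota$ over $3N$ phases.

**The cycle.** Start with $Y\equiv1$, $X(0)=1+3\delta$ and $X=0$ elsewhere. Run stages $j=0,-1,-2,\dots$, each made of three phases. By induction, stage $j$ begins with state $j$ bad, all other states good, and $Y\le1+\delta$.

1. Activate $X(j-1)$. Its target $f(j)$ is at least $1+4\delta$, so it ends at or above $1+3\delta$. State $j-1$ is now bad.
2. Activate $X(j)$. The states $j+1,\dots,j+N-2$ are good, so it ends at or below $\delta-\iota$. State $j$ is now good.
3. Activate $Y(j)$. The states $j,\dots,j+N-3$ are good, so it stays at or below $1+\delta$ and ends at or below $1+\delta-\iota$.

Each variable is active at least once in every $3N$ phases. The initial values and the bounds above leave a slack of at least $\iota$, which absorbs the movement of inactive variables. This closes the induction. Some state is bad at every time, so the residual is always at least $\gamma/2$. ∎
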